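\documentclass[10pt]{article}
\usepackage[a4paper,left=30mm,right=30mm,top=30mm,bottom=30mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{notation}{Notation}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\tr}{^{\mathsf T}}
\newcommand{\nnz}{\operatorname{nnz}}

\title{Scalable asynchronous multilevel primal Schur method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A multilevel primal Schur method is constructed for symmetric coercive second-order systems with bounded measurable coefficients, including linear elasticity, on quasi-uniform meshes and partitions. Under arbitrary unbounded delays, it converges to the exact discrete solution. In a weighted maximum norm, the error decreases by any prescribed factor $q<1$ per epoch, whatever the mesh size and the number of subdomains. We deduce that the inverse of the $N\times N$ stiffness matrix is, up to a polynomial scalar factor, a submatrix of $(I-T)^{-1}$, where $T$ has order $O(N)$, at most two nonzero entries per row and column, and $\|T\|_\infty\le q$. Totally asynchronous iterations therefore reach accuracy $\varepsilon$ in $O(\log(N/\varepsilon))$ epochs with $O(N)$ work per sweep, and recover as quickly from node resets. The term $\log N$ is optimal for linear iterations with boundedly many inputs per update. These counts assume exact arithmetic and exclude a set-up phase, which solves polylogarithmically many Dirichlet problems on each patch of a hierarchy reaching the whole domain.
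\end{abstract}

\section{Introduction}

An asynchronous iteration lets every process continue with whatever data it holds. It thereby tolerates slow links, uneven loads and node failures. For elliptic problems, guarantees under arbitrary delays \cite{CM,Baudet,BT} have mostly concerned one-level methods (see, e.g., \cite{FSS,MSV}), which slow down as the problem grows. Synchronous multilevel methods do not slow down. This paper shows that, after a set-up phase, a mesh-independent rate and a linear cost per sweep are also attainable under total asynchrony.

Our starting point is the primal Schur method of Gbikpi-Benissan and Magoul\`es \cite{GM}. For an interface problem $\sum_i S^{(i)}x=\sum_i g^{(i)}$ on $p$ subdomains, they iterate
\begin{equation}\label{eq:source}
x\leftarrow\sum_{i=1}^p\Big(I^{(i)}x+M_\Gamma^{-1}\big(g^{(i)}-S^{(i)}x\big)\Big),
\qquad \sum_{i=1}^p I^{(i)}=I,
\end{equation}
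where each term uses its own delayed copy of $x$. They prove convergence when the spectral radius of $\sum_i|I^{(i)}-M_\Gamma^{-1}S^{(i)}|$ is less than one. Two difficulties remain. First, this condition is verified for $\mathsf H$-matrices, and elasticity is treated only experimentally. Second, the method is slow: its reported Poisson runs take more than $10^4$ iterations, against fewer than $200$ for conjugate gradients. Appending a coarse correction does not improve the criterion, since it adds one more nonnegative matrix to the sum.

We exploit a freedom in \eqref{eq:source}: the weights need only sum to the identity. We split the identity across scales as well as across subdomains. On each patch, the few components that depend strongly on distant data are discarded and obtained from a larger patch. The remaining components are almost insensitive to outdated data. No coarse problem is solved during the iteration, and no damping, iteration counter or delay bound is used.

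For the problems described in Assumption~\ref{ass:pde}, and for any prescribed $q\in(0,1)$, we prove the following.
\begin{itemize}
\item The method contracts by $q$ per epoch in a weighted maximum norm, for every schedule. It reaches relative energy error $\varepsilon$ in $O(\log(p/\varepsilon))$ epochs, uniformly in the size of the subdomains (Theorems~\ref{th:conv} and~\ref{th:spaces}).
\item With exact patch solves, a sweep takes $O(p)$ operations of subdomain size. With sufficiently accurate inexact solves, the limit is still exact and the cost grows by a polylogarithmic factor (Theorem~\ref{th:cost}).
\item The stiffness matrix $A$, of order $N$, satisfies an exact identity
\[
A^{-1}=\sigma\,\big[(I-T)^{-1}\big]_{\mathcal O,\mathcal I},\qquad 1\le\sigma\le N^{O(1)},
\]
where $T$ has order $O(N)$ and at most two nonzero entries per row and column, each of modulus at most $q/2$ (Theorem~\ref{th:main}). The whole solve, including the treatment of the right-hand side, thus becomes a scalar chaotic relaxation of linear size. It needs $O(\log(N/\varepsilon))$ epochs, and $\Omega(\log N)$ steps are necessary even for synchronous linear iterations of bounded fan-in (Theorem~\ref{th:lower}).
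\end{itemize}
The constants depend on $q$, the domain, the mesh regularity and the ellipticity bounds. We make no attempt to keep them small.

Asynchronous two-level and multigrid methods have been developed in \cite{Glusa,GM2,WC} and perform well in experiments. To our knowledge, none has a mesh-independent rate bound under arbitrary delays, and the survey \cite{Agullo} lists the convergence theory of such methods as a challenge. Rates for general positive definite matrices are known with randomized updates and bounded delays \cite{ADG,CarsonMa}, and for subspace corrections with random faults \cite{GO}. An acyclic computation is trivially insensitive to delays. However, an unrolled iterative solver has fixed accuracy and a size growing with $\log(1/\varepsilon)$, while a nested dissection factorization has superlinear size.

Several of our ingredients are known. The low-rank approximation of locally harmonic functions goes back to Bebendorf and Hackbusch \cite{BH} and Babu\v{s}ka and Lipton \cite{BL}; see \cite{FMP,Ma} for discrete versions and better exponents. Spaces of this kind serve as Galerkin coarse spaces in synchronous Schwarz methods \cite{SMS}. Nested bases are the principle of $\mathcal H^2$-matrices, which approximate elliptic inverses \cite{Borm}. Our sparsity count resembles the second compression of wavelet matrices \cite{DHS}. What is new is the exact fixed-point formulation built from these ingredients, with its delay-independent rate and its linear size.

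Section~\ref{sec:prelim} collects the tools and the two frameworks. Section~\ref{sec:method} defines the method and proves its convergence. Section~\ref{sec:cost} gives the complexity results, and Section~\ref{sec:concl} concludes.

\section{Preliminary notions}\label{sec:prelim}

\subsection{Convergence analysis tools}

\begin{notation}
$\nnz\mathcal A$ is the number of nonzero entries of a matrix $\mathcal A$, and $\mathcal A_{\mathcal O,\mathcal I}$ is its submatrix with rows $\mathcal O$ and columns $\mathcal I$.
\end{notation}

The first lemma reduces the number of entries per row and column while preserving contraction. Unbalanced trees are a classical device for this purpose in circuit design \cite{HKP}.

\begin{lemma}\label{lem:tree}
Let $0<q<1$ and $s:=1/(3\log_2(2/q))$. Let $\mathcal A=(a_{ij})$ have order $n$, and suppose that all row and column sums of $(|a_{ij}|^s)$ are at most $1/2$. Then there is a matrix $T$ of order at most $n+4\nnz\mathcal A$, with at most two nonzero entries per row and column, each of modulus at most $q/2$, such that $(I-\mathcal A)^{-1}$ is a principal submatrix of $(I-T)^{-1}$.
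\end{lemma}

\begin{proof}
Put $\tau:=q/2$. For $a_{ij}\ne0$, put $n_{ij}:=\lfloor -s\log_2|a_{ij}|\rfloor\ge1$. Then
\[
|a_{ij}|\le\tau^{3n_{ij}},\qquad 2^{-n_{ij}}\le2|a_{ij}|^s .
\]
The numbers $2^{-n_{ij}}$ thus sum to at most one in every row and column. By Kraft's theorem, the nonzero entries of row $i$ are the leaves of a rooted binary tree in which $(i,j)$ has depth at most $n_{ij}$. After contracting vertices with a single child, this tree has fewer than twice as many vertices as leaves. Identify its root with $i$ and direct its edges toward the root. Build likewise a tree for each column $j$, rooted at $j$ and directed away from the root. All non-root vertices are new. Give every tree edge the coefficient $\tau$.

For each $a_{ij}\neq0$, add an arc from the leaf $(i,j)$ of the column tree to the leaf $(i,j)$ of the row tree. Give it the coefficient $a_{ij}\tau^{-D}$, where $D\le2n_{ij}$ is the sum of the two depths. This coefficient has modulus at most $\tau$.

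Let $T_{\alpha\beta}$ be the coefficient of the arc from $\beta$ to $\alpha$. Each vertex has at most two incoming and two outgoing arcs, so $\|T\|_\infty\le q$. The new vertices span an acyclic graph. If $a_{ij}\ne0$, there is exactly one path from $j$ to $i$ whose intermediate vertices are all new, and its coefficients multiply to $a_{ij}$. Otherwise there is none. Hence $I-\mathcal A$ is the Schur complement of $I-T$ on the original indices.
\end{proof}

\subsection{Asynchronous iterations framework}

Let $\xi=(\xi_\alpha)$ have finitely many components, each in a finite-dimensional space with a norm $|\cdot|$, and put $|\xi|_\infty:=\max_\alpha|\xi_\alpha|$. The asynchronous iteration for $\xi=\mathcal T\xi+c$ is
\begin{equation}\label{eq:async}
\xi_\alpha^{t+1}=
\begin{cases}
\sum_\beta\mathcal T_{\alpha\beta}\,\xi_\beta^{\tau_\beta^\alpha(t)}+c_\alpha,&\alpha\in\mathcal P^{(t)},\\
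\xi_\alpha^t,&\text{otherwise},
\end{cases}
\end{equation}
with $0\le\tau_\beta^\alpha(t)\le t$. We assume only that every $\alpha$ belongs to infinitely many sets $\mathcal P^{(t)}$ and that $\tau_\beta^\alpha(t)\to\infty$. Delays may be unbounded and messages may arrive out of order.

\begin{definition}
Times $t_0<t_1<\cdots$ delimit \emph{epochs} if, for $t\ge t_{m+1}$, every component of $\xi^t$ results from an update that read only values of times at least $t_m$. A \emph{sweep} is one update of every component.
\end{definition}

Epochs exist for every schedule and every $t_0$. In the synchronous case, one may take $t_m=m$.

\begin{definition}
A \emph{failure} overwrites some components, or stored copies of them. It is a \emph{reset} if it writes zeros. When failures occur, $t_0$ is taken after the last one, and overwritten copies count as older than $t_0$.
\end{definition}

\begin{lemma}[see, e.g., \cite{BT}]\label{lem:async}
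Suppose that $\sum_\beta\|\mathcal T_{\alpha\beta}\|\le q<1$ for all $\alpha$. Then there is a unique fixed point $\xi^*$. If the initial values and all values written by failures are within $\varphi$ of the corresponding components of $\xi^*$, then
\[
|\xi^t-\xi^*|_\infty\le q^m\varphi\qquad(t\ge t_m).
\]
\end{lemma}

\begin{proof}
The map is a contraction for $|\cdot|_\infty$. An update whose inputs have errors at most $\psi$ has error at most $q\psi$. By induction on $t$, all errors are at most $\varphi$. Induction on $m$ gives the estimate.
\end{proof}

\subsection{Domain decomposition framework}

\begin{assumption}\label{ass:pde}
The domain $\Omega\subset(0,1)^d$, $d\ge2$, is a connected Lipschitz polyhedron of diameter at most one. It carries a conforming, shape-regular, quasi-uniform simplicial mesh with largest element diameter $h$. The space $V$ consists of the continuous $\mathbb R^\nu$-valued Lagrange elements of a fixed degree that vanish on a given set of boundary faces. The form
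\[
a(u,v)=\int_\Omega \mathsf C\nabla u:\nabla v+\mathsf c\,u\cdot v
\]
has bounded, measurable, symmetric coefficients, and $a(v,v)\ge a_0\|v\|_1^2$ on $V$ with $a_0>0$. The mesh is partitioned into $p$ subdomains $\Omega_i$ of diameter at most $H\le1$ and volume at least $a_1H^d$, with $a_1>0$.
\end{assumption}

Here $\|\cdot\|_0$ and $\|\cdot\|_1$ are the $L^2(\Omega)$ and $H^1(\Omega)$ norms. By Korn's inequality, the assumption covers heterogeneous and anisotropic elasticity with part of the boundary clamped. It implies that $p$ is comparable to $H^{-d}$.

\begin{notation}
$C$ denotes constants depending only on $\Omega$, $\nu$, the degree, the mesh regularity, $a_0$, $a_1$ and the coefficient bounds. Further dependence is shown by a subscript, as in $C_q$. The closed cube of center $c$ and half-side $r$ is $B(c,r)$.
\end{notation}

Let $Ax=b$ be the finite element system. Let $\Gamma$ be any set of free nodes containing those shared by several subdomains. Eliminating the other nodes gives
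\[
Sx=g,
\]
with solution $x^*$ in the space $X$ of vectors on $\Gamma$. We equip $X$ with the energy norm $\|x\|:=(x\tr Sx)^{1/2}$. Orthogonality and operator norms on $X$ refer to this norm.

The harmonic extension $\hat x\in V$ of $x$ satisfies $a(\hat x,v)=v_\Gamma\tr Sx$ for all $v\in V$, and $\|v_\Gamma\|^2\le a(v,v)$. The matrix $S$ couples only nodes at distance at most $H$. Let $X(c,r)$ consist of the vectors vanishing outside $B(c,r)$. For $x\in X(c,r)$, the function $\hat x$ vanishes outside $B(c,r+H)$.

Let $I_h$ be nodal interpolation. We use three standard inequalities. For a Lipschitz function $\eta$, an element $e$, the value $\eta_e$ of $\eta$ at its barycenter, and $v\in V$,
\begin{equation}\label{eq:interp}
\|I_h(\eta v)-\eta_ev\|_{H^1(e)}\le C\operatorname{Lip}(\eta)\|v\|_{L^2(e)} .
\end{equation}
This follows from the nodal values and the inverse inequality. If $v$ vanishes outside $B(c,r)$, then
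\begin{equation}\label{eq:fried}
\|v\|_0\le Cr\|v\|_1,
\end{equation}
by the embedding $W^{1,2d/(d+2)}(\Omega)\subset L^2(\Omega)$ and H\"older's inequality. Finally, local flattening of the boundary gives the Poincar\'e inequality
\begin{equation}\label{eq:poinc}
\|v\|_{L^2(B(c,r)\cap\Omega)}\le Cr\|\nabla v\|_{L^2(B(c,Cr)\cap\Omega)}
\qquad\text{if }\int_{B(c,r)\cap\Omega}v=0 .
\end{equation}

For $0\le\eta\le1$, let $D_\eta$ multiply a vector by the nodal values of $\eta$. Since $I_h(\eta\hat x)$ extends $D_\eta x$, inequalities \eqref{eq:interp} and \eqref{eq:fried} give
\begin{equation}\label{eq:cut}
\|D_\eta x\|\le C\big(1+r\operatorname{Lip}(\eta)\big)\|x\|,\qquad x\in X(c,r),\quad r\ge H .
\end{equation}

\begin{definition}
Let $P$ be the orthogonal projection onto $X(c,r)$. A \emph{solver of accuracy $\zeta$} on $B(c,r)$ is a symmetric matrix $G$, whose rows and columns vanish outside that cube, such that $\|GS-P\|\le\zeta$. It is \emph{exact} if $\zeta=0$. In that case it is the inverse of the principal submatrix of $S$, extended by zeros.
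\end{definition}

\section{Asynchronous multilevel primal Schur method}\label{sec:method}

\subsection{Iterative scheme}

Set $\ell_0:=1$ and $\lambda_0:=2$. Let $\lambda_{k+1}$ be the least power of two not smaller than $4+\log_2\ell_k$, and put $\ell_{k+1}:=\lambda_{k+1}\ell_k$. The sequence $(\lambda_k)$ is nondecreasing, $\ell_k\ge4^k$, and
\begin{equation}\label{eq:scales}
\tfrac12\log_2(2\ell_k)\le\lambda_k\le2(4+\log_2\ell_k).
\end{equation}
In particular,
\begin{equation}\label{eq:sum}
\sum_{k\ge0}\gamma_k/\ell_k\le C,\qquad \gamma_k:=\lambda_k^{2d+1}.
\end{equation}
Put $r_k:=\ell_kH$, and let $L$ be the least $k\ge1$ with $r_k\ge1$. The ratios $\lambda_k$ grow slowly so that the dense blocks linking successive levels do not add a factor $\log\log N$ to the depth in Theorem~\ref{th:main}.

The \emph{cells} of level $0$ are the subdomains $i$, each with a chosen center $c_i\in\Omega_i$. For $1\le k\le L$, the cells $Q$ of level $k$ are the half-open cubes of the grid $r_k\mathbb Z^d$ that contain some $c_i$, and $c_Q$ is the center of $Q$. The parent of a cell is the cell of the next level containing its center. Level $L$ has a single cell, the root. By comparison of volumes, level $k<L$ has at most $Cp\ell_k^{-d}$ cells, and a cell of level $k$ has at most $C\lambda_k^d$ children.

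For a cell $Q$ of level $k$, let $\phi_Q$ be a cut-off function with values in $[0,1]$, equal to $1$ on $B(c_Q,r_k)$ and to $0$ outside $B(c_Q,2r_k)$, with Lipschitz constant at most $1/r_k$. Put
\[
\theta_Q:=\phi_Q\quad(k\ge1),\qquad
\theta_i:=\frac{\phi_i}{\max(1,\sum_j\phi_j)},\qquad
\Theta_Q:=D_{\theta_Q}.
\]
Then $\operatorname{Lip}(\theta_Q)\le C/r_k$. Since $\lambda_k\ge4$ for $k\ge1$,
\begin{equation}\label{eq:nest}
\sum_i\Theta_i=I,\qquad \Theta_R\Theta_Q=\Theta_R\quad\text{for every child $R$ of $Q$}.
\end{equation}

The \emph{patch} of $Q$ is $B(c_Q,4r_k)$. It contains the patches of the children of $Q$. Let $P_Q$ be the associated projection, let $G_Q$ be a solver on the patch, and put
\[
K_Q:=\Theta_Q(I-G_QS).
\]
Choose a matrix $U_Q$ with $n_Q$ orthonormal columns in $X(c_Q,2r_k)$, with $n_Q=0$ at the root. Write $U_Q^\dagger:=U_Q\tr S$ and $\Pi_Q:=U_QU_Q^\dagger$.

The components of the iteration are a vector $y_i\in Y_i:=X(c_i,2H)$ for every subdomain and a vector $z_Q\in\mathbb R^{n_Q}$ for every non-root cell. With $x:=\sum_jy_j$, define
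\begin{equation}\label{eq:o}
o_Q:=(I-\Pi_Q)\Theta_Q\big(x+G_Q(g-Sx)\big)+U_Qz_Q ,
\end{equation}
where the last term is absent at the root. The method is the asynchronous iteration \eqref{eq:async} for
\begin{equation}\label{eq:scheme}
y_i\leftarrow o_i,\qquad z_R\leftarrow U_R^\dagger\Theta_R\,o_Q\quad(R\text{ a child of }Q).
\end{equation}
We say that $y_i$ is \emph{attached} to $i$, and that $z_R$ is attached to the parent $Q$. The linear part of \eqref{eq:scheme} is denoted by $\mathcal T$.

For any choice of the $G_Q$ and $U_Q$, a fixed point is
\begin{equation}\label{eq:fix}
y_i^*=\Theta_ix^*,\qquad z_R^*=U_R^\dagger\Theta_Rx^* .
\end{equation}
Indeed, these values give $x=x^*$ and $o_Q=\Theta_Qx^*$, and \eqref{eq:nest} applies.

\begin{remark}
Put $W_i:=I$ and $W_Q:=\sum_RW_R\Pi_R\Theta_R$, the sum running over the children of $Q$. Eliminating the $z_R$ from the fixed-point equations gives
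\[
x=\sum_QI^{(Q)}\big(x+G_Q(g-Sx)\big),\qquad I^{(Q)}:=W_Q(I-\Pi_Q)\Theta_Q .
\]
By \eqref{eq:nest}, the sum of the $I^{(Q)}$ telescopes over the levels to $I$. This is the multiscale counterpart of \eqref{eq:source}.
\end{remark}

The vector $K_Qx$ depends only on the values of $x$ in $B(c_Q,4r_k+H)$. If $G_Q$ is exact, it depends only on those in the \emph{rim}
\[
B(c_Q,4r_k+H)\setminus B(c_Q,4r_k).
\]
Let $J_Q$ be the set of $j$ for which $B(c_j,2H)$ meets the cube $B(c_Q,4r_k+H)$, or meets the rim in the exact case. A component attached to $Q$ reads only $z_Q$ and the $y_j$ with $j\in J_Q$. For these $j$, we have $Y_j\subset X(c_Q,9r_k)$. Each $j$ belongs to at most $C$ sets $J_Q$ per level, and
\begin{equation}\label{eq:J}
\operatorname{card}J_Q\le C\ell_k^d\quad\text{in general},\qquad
\operatorname{card}J_Q\le C\ell_k^{d-1}\quad\text{if $G_Q$ is exact}.
\end{equation}

\subsection{Convergence conditions}

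For an integer $M\ge d$, put $w_k:=(2\ell_k)^{-M}$. We measure the components by
\begin{equation}\label{eq:norm}
|y_i|:=\|y_i\|,\qquad |z_Q|:=\|z_Q\|_2/w_k\quad(Q\text{ of level }k).
\end{equation}
Constants written $C$ do not depend on $M$.

\begin{assumption}\label{ass:approx}
For every cell $Q$ of level $k$ and every $x\in X(c_Q,9r_k)$,
\[
\|(I-\Pi_Q)K_Qx\|\le w_k^2\|x\| .
\]
\end{assumption}

\begin{lemma}\label{lem:blocks}
Under Assumptions~\ref{ass:pde} and~\ref{ass:approx}, consider a component attached to a cell $Q$ of level $k$. Its block of $\mathcal T$ acting on $z_Q$ has norm at most
\[
\delta_k:=C\lambda_k^{1-M},
\]
and its blocks acting on the $y_j$ have norm at most $\delta_kw_k$.
\end{lemma}

\begin{proof}
The contribution of $z_Q$ to $o_Q$ has norm $w_k|z_Q|$. That of $y_j$, $j\in J_Q$, has norm at most $w_k^2|y_j|$. Both lie in $X(c_Q,2r_k)$. For $k=0$ this is the claim, because $w_0=\lambda_0^{-M}$. For $k\ge1$, inequality \eqref{eq:cut} gives
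\[
|U_R^\dagger\Theta_Rv|\le C\lambda_k\|v\|/w_{k-1},\qquad v\in X(c_Q,2r_k),
\]
and $w_k/w_{k-1}=\lambda_k^{-M}$.
\end{proof}

\begin{theorem}\label{th:conv}
For every $q\in(0,1)$, there is an integer $M(q)$, independent of $h$, $H$ and $p$, with the following property. Under Assumptions~\ref{ass:pde} and~\ref{ass:approx} with $M\ge M(q)$, the method \eqref{eq:scheme} satisfies the hypothesis of Lemma~\ref{lem:async} in the norms \eqref{eq:norm}. It therefore converges to \eqref{eq:fix}, by a factor $q$ per epoch, for every schedule and every initial guess. From a zero initial guess, and with any finite number of resets,
\[
\|x^t-x^*\|\le C_M\,p^{M+1}q^m\|x^*\|\qquad(t\ge t_m).
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:blocks} and \eqref{eq:J}, the block norms in a row of level $k$ sum to at most
\[
\delta_k(1+C\ell_k^dw_k)\le C2^{-M}.
\]
This is at most $q$ for large $M$. Next, \eqref{eq:cut} with $r=1$ gives $\|\Theta_Q\|\le C/H$. Also $w_k\ge(H/2)^M$ for $k<L$. Zero is thus within $\varphi=C_MH^{-M-1}\|x^*\|$ of \eqref{eq:fix}. Apply Lemma~\ref{lem:async}, sum the errors of the $p$ vectors $y_i$, and use $H^{-1}\le Cp^{1/d}$.
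\end{proof}

\begin{remark}
With exact solvers, $i\notin J_i$, so no component reads its own previous value. A lost component can then be recomputed from its inputs. If these are still available and the restarted process sends nothing until it has received them, the failure acts only as a delay.
\end{remark}

\subsection{Convergence for elliptic systems}

It remains to meet Assumption~\ref{ass:approx} with small dimensions $n_Q$. For exact solvers, the next lemma is known in substance \cite{BH,BL,Ma}. We give a constructive proof that allows inexact solvers. It uses the layer-by-layer decay argument of \cite{MP}.

\begin{lemma}\label{lem:rank}
Let $r\ge H$, and let $\kappa\ge1$ be an integer. Let $0\le\theta\le1$ vanish outside $B(c,2r)$, with $\operatorname{Lip}(\theta)\le C/r$. Let $G$ be a solver of accuracy $2^{-\kappa}$ on $B(c,4r)$, and put $K:=D_\theta(I-GS)$. Under Assumption~\ref{ass:pde}, there is a subspace of $X(c,2r)$, of dimension at most $C\kappa^{d+1}$, whose orthogonal projection $\Pi$ satisfies
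\[
\|(I-\Pi)Kx\|\le C_*\kappa2^{-\kappa}\|x\|,\qquad x\in X(c,9r).
\]
Here $C_*\ge1$ is a constant of the same kind as $C$.
\end{lemma}

\begin{proof}
Put $\omega:=r/(\kappa+1)$. If $h>\omega$, then $X(c,2r)$ has dimension at most $C\kappa^d$ and contains the range of $K$, so we take this space. Suppose from now on that $h\le\omega$.

For $x\in X(c,9r)$, let $u$ be the harmonic extension of $(I-GS)x$. Then $\|u\|_1\le C\|x\|$, and $u$ vanishes outside $B(c,10r)$. Let $P$ project onto $X(c,4r)$. If $v\in V$ vanishes at the nodes outside $B(c,4r)$, then
\begin{equation}\label{eq:harm}
|a(u,v)|=|v_\Gamma\tr S(P-GS)x|\le C2^{-\kappa}\|x\|\,\|v\|_1 .
\end{equation}

For $0\le j\le\kappa$, choose $0\le\eta_j\le1$ with $\operatorname{Lip}(\eta_j)\le1/\omega$, equal to $1$ on $B(c,4r-(2j+1)\omega)$ and to $0$ outside $B(c,4r-2j\omega)$. Put $u_j:=I_h(\eta_ju)$. These functions vanish outside $B(c,5r)$.

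Cover $B(c,5r)$ by a grid of cubes of side $c_0\omega$, where $c_0\le1$ will be fixed below. Let $Z$ consist of those $x\in X(c,9r)$ for which every $u_j$ has zero integral over the part of each grid cube lying in $\Omega$. This imposes at most $Cc_0^{-d}\kappa^{d+1}$ linear conditions. For $x\in Z$, summing \eqref{eq:poinc} over the grid gives
\begin{equation}\label{eq:small}
\|u_j\|_0\le Cc_0\omega\|u_j\|_1 ,
\end{equation}
with $C$ independent of $c_0$.

Fix $x\in Z$ and $j<\kappa$. Write $\eta:=\eta_{j+1}$ and $v:=I_h(\eta u_{j+1})$. We have $u_{j+1}=I_h(\eta u_j)$. Since $h\le\omega$, we also have $u_j=u$ on every element where $v\ne0$. Denoting by $a_e$ the contribution of the element $e$ to $a$, we obtain
\[
a(u_{j+1},u_{j+1})=a(u,v)+\sum_e\Big(a_e(u_{j+1}-\eta_eu_j,\,u_{j+1})-a_e(u_j,\,v-\eta_eu_{j+1})\Big).
\]
By \eqref{eq:interp} and \eqref{eq:small}, the sum is bounded by
\[
\frac C\omega\big(\|u_j\|_0\|u_{j+1}\|_1+\|u_j\|_1\|u_{j+1}\|_0\big)\le Cc_0\|u_j\|_1\|u_{j+1}\|_1 .
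\]
The same two inequalities give $\|v\|_1\le C\|u_{j+1}\|_1$. Use \eqref{eq:harm} and coercivity, and fix $c_0$ small enough. Then
\[
\|u_{j+1}\|_1\le\tfrac12\|u_j\|_1+C2^{-\kappa}\|x\| .
\]
By \eqref{eq:interp} and \eqref{eq:fried}, $\|u_0\|_1\le C\kappa\|x\|$. Hence $\|u_\kappa\|_1\le C\kappa2^{-\kappa}\|x\|$. As $\eta_\kappa=1$ on $B(c,2r)$, the function $I_h(\theta u_\kappa)$ extends $Kx$. Another use of \eqref{eq:interp} and \eqref{eq:fried} yields
\[
\|Kx\|\le C\kappa2^{-\kappa}\|x\|,\qquad x\in Z .
\]

Finally, let $Z'$ be the orthogonal complement of $Z$ in $X(c,9r)$, for any inner product whose norm is within a factor two of $\|\cdot\|$. Take the subspace $KZ'$. Every $x\in X(c,9r)$ splits as $x_1+x_2$ with $x_1\in Z$, $x_2\in Z'$ and $\|x_1\|\le4\|x\|$. Since $(I-\Pi)Kx=(I-\Pi)Kx_1$, the claim follows.
\end{proof}

\begin{theorem}\label{th:spaces}
Let Assumption~\ref{ass:pde} hold, and let $M\ge d$. Let $\kappa_k$ be the least positive integer with $C_*\kappa_k2^{-\kappa_k}\le w_k^2$. If the solvers of level $k$ are exact, or have accuracy $2^{-\kappa_k}$, then Assumption~\ref{ass:approx} can be met with
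\[
n_Q\le C(M\lambda_k)^{d+1}\qquad(Q\text{ of level }k).
\]
\end{theorem}

\begin{proof}
By \eqref{eq:scales}, $\kappa_k\le CM\log_2(2\ell_k)\le CM\lambda_k$. Apply Lemma~\ref{lem:rank} to each non-root cell. At the root, $P_Q=\Theta_Q=I$, so $\|K_Q\|\le2^{-\kappa_L}\le w_L^2$.
\end{proof}

\section{Complexity results}\label{sec:cost}

We now use the spaces of Theorem~\ref{th:spaces}. For $k\ge1$, the number of scalar unknowns attached to one cell of level $k$, and to the whole of level $k$, is at most
\begin{equation}\label{eq:count}
CM^{d+1}\gamma_k\qquad\text{and}\qquad C_M\,p\,\ell_k^{-d}\gamma_k,
\end{equation}
respectively. This follows by counting the cells of level $k-1$.

\subsection{Implementation aspects}

A \emph{local operation} is a product by a local Schur complement, a harmonic extension in one subdomain or its transpose, or a vector operation on a bounded number of subdomains. Scalar operations are included.

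\begin{theorem}\label{th:cost}
Let Assumption~\ref{ass:pde} hold, and take $M=M(q)$.
\begin{enumerate}
\item The vectors $z_Q$ contain at most $C_qp$ numbers in total.
\item Once the constant terms are formed, a sweep consists of one solve on each patch of level $0$ and of further local operations. These number at most $C_qp$ for exact solvers, and at most $C_qp\log^{2d+2}(2p)$ for inexact ones.
\item The set-up, including the constant terms, takes at most $C_q\gamma_k$ solves on each of the cubes $B(c_Q,4r_k)$ and $B(c_Q,9r_k)$, for every cell $Q$ of level $k$. It also takes at most $C_qp\log^C(2p)$ local operations.
\end{enumerate}
\end{theorem}

\begin{proof}
The first claim follows from \eqref{eq:count} and \eqref{eq:sum}.

Updating $y_i$ takes one patch solve and $C_q$ local operations. A scalar unknown attached to a cell $Q$ of level $k\ge1$ is a sum of inner products of the $y_j$, $j\in J_Q$, with stored vectors, and of $n_Q$ multiples of entries of $z_Q$. By \eqref{eq:scales}, $n_Q\le C_M\ell_k^{d-1}$. For exact solvers, \eqref{eq:J} and \eqref{eq:count} therefore bound the total by
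\begin{equation}\label{eq:work}
C_M\sum_kp\,\ell_k^{-d}\gamma_k\,\ell_k^{d-1}\le C_Mp .
\end{equation}
For inexact solvers, the bound is $C_Mp\sum_{k\le L}\gamma_k$, and both $L$ and $\lambda_L$ are at most $C\log(2p)$.

For the set-up, follow the proof of Lemma~\ref{lem:rank}. Each condition defining $Z$ is formed with one application of $G_Q$. Applying to these conditions a solver of accuracy $1/2$ on $B(c_Q,9r_k)$ gives a spanning set of an admissible $Z'$. One more application of $G_Q$ per vector, followed by orthonormalization, gives $U_Q$. Each scalar unknown attached to $Q$, for $k\ge1$, then requires one application of $G_Q$. This provides both its stored vectors and the functional that gives its constant term from $g$. The remaining work is at most $C_M\gamma_k^2$ local operations per subdomain at level $k$, because the cubes of one level have bounded overlap.
\end{proof}

\begin{remark}
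Suppose that the subdomains are single elements and that $S=A$ has order $N$. Every patch matrix is then spectrally equivalent to a sparse diagonally dominant $\mathsf M$-matrix. Such matrices have spectrally equivalent Cholesky factorizations of nearly linear size, computable with high probability in nearly linear time \cite{KS}. With this preconditioner, $O(\log N)$ Richardson steps give the accuracy required in Theorem~\ref{th:spaces}. The inexact method can thus be set up in $N\log^{O(1)}N$ operations, and its fixed point is still exact.
\end{remark}

\subsection{A formulation of linear size}

Theorem~\ref{th:cost} treats the right-hand side separately, at a superlinear cost. We now include it in the iteration and reduce every update to two multiplications. Let $N\ge2$ be the order of $A$.

\begin{theorem}\label{th:main}
Let Assumption~\ref{ass:pde} hold, and let $0<q<1$. There are a real matrix $T$ of order at most $C_qN$, two ordered sets $\mathcal I$ and $\mathcal O$ of $N$ indices each, and a number $1\le\sigma\le N^{C_q}$ such that
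\[
A^{-1}=\sigma\,\big[(I-T)^{-1}\big]_{\mathcal O,\mathcal I} .
\]
Each row and each column of $T$ has at most two nonzero entries, of modulus at most $q/2$.
\end{theorem}

\begin{proof}
Take the elements as subdomains and all free nodes as $\Gamma$, and use exact solvers. Then $S=A$ and $H=h$, and both $p$ and $N$ are comparable to $h^{-d}$. Moreover, $\dim Y_i\le C$, and the eigenvalues of $A$ lie in $[N^{-C},N^C]$.

Use orthonormal coordinates in each $Y_i$, and the coordinates $z_Q/w_k$ for $z_Q$. Then $\mathcal T$ is a scalar matrix whose entries obey the bounds of Lemma~\ref{lem:blocks}. The counts \eqref{eq:count} now also hold for $k=0$. By \eqref{eq:work}, the order of $\mathcal T$ and $\nnz\mathcal T$ are at most $C_MN$.

\emph{Step 1: choice of $M$.} Let $s$ be as in Lemma~\ref{lem:tree}, and suppose that $Ms\ge2d+2$. Consider the sums of the $s$-th powers of the moduli of the entries of $\mathcal T$.
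\begin{itemize}
\item For a row of level $k$, the sum is at most $C(M\lambda_k)^{d+1}\delta_k^s+C\ell_k^d(\delta_kw_k)^s$.
\item For a column belonging to $z_Q$, with $Q$ of level $k$, it is at most $CM^{d+1}\gamma_k\delta_k^s$.
\item For a column belonging to some $y_j$, it is at most $\sum_kCM^{d+1}\gamma_k(\delta_kw_k)^s$.
\end{itemize}
Since $\lambda_k\ge2$ and $(M-1)s\ge2d+1$, we have $\gamma_k\delta_k^s\le C2^{-Ms}$. Also $\sum_k\ell_k^dw_k^s\le2$. All three sums are thus at most $CM^{d+1}2^{-Ms}$. Fix $M$, depending on $q$, so that they are at most $1/4$. In particular, $I-\mathcal T$ is invertible.

\emph{Step 2: an exact factorization.} Let $E$ map the state $(y,z)$ to $\sum_iy_i$. Let $\Phi$ map $x\in X$ to the state
\[
y_i=\Theta_ix,\qquad z_R=U_R^\dagger K_Rx .
\]
Then $E\Phi=I$. On the state $\Phi x$, the linear part of \eqref{eq:o} equals
\[
(I-\Pi_Q)K_Qx+\Pi_QK_Qx=K_Qx .
\]
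Hence $\Lambda:=(I-\mathcal T)\Phi$ has the components
\begin{equation}\label{eq:Lambda}
(\Lambda x)_{y_i}=\Theta_iP_ix,\qquad
(\Lambda x)_{z_R}=U_R^\dagger(K_R-\Theta_RK_Q)x=U_R^\dagger\Theta_R(P_Q-P_R)x,
\end{equation}
where $Q$ is the parent of $R$. From now on, $E$ and $\Lambda$ are matrices in the chosen coordinates. We have $E(I-\mathcal T)^{-1}\Lambda=I$. Multiplying $A^{-1}$ on the left by this identity and on the right by its transpose gives
\begin{equation}\label{eq:factor}
A^{-1}=E\,(I-\mathcal T)^{-1}F\,(I-\mathcal T\tr)^{-1}E\tr,\qquad F:=\Lambda A^{-1}\Lambda\tr .
\end{equation}

\emph{Step 3: sparsity of $F$.} Let $f$ be a row of $\Lambda$ attached to a cell $Q$ of level $k$. It has two support properties.
\begin{enumerate}
\item[(a)] The vector $A^{-1}f\tr$ vanishes outside the patch of $Q$. This follows from the expressions with projections in \eqref{eq:Lambda}, since $P_Q=G_QA$, $P_R=G_RA$, and the patch of $R$ lies in that of $Q$.
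\item[(b)] For $k\ge1$, the row $f$ vanishes outside the rims of $Q$ and of one child $R$. This follows from the expression with $K_R$ and $K_Q$. For $k=0$, it vanishes outside $B(c_i,5h)$.
\end{enumerate}
Let $j\le k$. By (b), the support of $f$ is covered by $C(\ell_k/\ell_j)^{d-1}$ cubes of side $r_j$. Each of these meets at most $C$ patches of level $j$. By (a) and \eqref{eq:count}, the entry $fA^{-1}f'^{\mathsf T}$ is therefore nonzero for at most $C_q(\ell_k/\ell_j)^{d-1}\gamma_j$ rows $f'$ of level $j$. Since $F$ is symmetric and $d\ge2$,
\[
\nnz F\le C_qN\sum_k\sum_{j\le k}\ell_k^{-d}\gamma_k\Big(\frac{\ell_k}{\ell_j}\Big)^{d-1}\gamma_j
\le C_qN\Big(\sum_k\frac{\gamma_k}{\ell_k}\Big)^2\le C_qN .
\]
Also $\nnz E\le CN$.

By \eqref{eq:Lambda}, the bound $\|\Theta_R\|\le C/h$, and the bound $w_k\ge(h/2)^M$ for $k<L$, every row of $\Lambda$ has norm at most $N^{C_q}$ as a functional on $(X,\|\cdot\|)$. The entries of $F$ are thus bounded by $N^{C_q}$. Those of $E$ are nodal values of vectors of unit energy, and are bounded by $N^C$.

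\emph{Step 4: reduction to two entries per row.} For $0<\mu\le1$, put
\[
\mathcal A:=
\begin{bmatrix}
0&0&0&0\\
\mu E\tr&\mathcal T\tr&0&0\\
0&\mu F&\mathcal T&0\\
0&0&\mu E&0
\end{bmatrix}.
\]
Its order and $\nnz\mathcal A$ are at most $C_qN$. By \eqref{eq:factor}, the lower left block of $(I-\mathcal A)^{-1}$ is $\mu^3A^{-1}$. By Step 3, we can choose $\mu=N^{-C_q}$ so that the $s$-th powers of the moduli of all entries of $\mu E\tr$, $\mu F$ and $\mu E$ sum to at most $1/4$. Together with Step 1, this gives the hypothesis of Lemma~\ref{lem:tree}. The lemma provides $T$, and we take $\sigma:=\mu^{-3}$.
\end{proof}

\begin{corollary}\label{cor:main}
With $T$ as in Theorem~\ref{th:main}, let $c$ equal $\sigma b$ on $\mathcal I$ and zero elsewhere. Run the scalar asynchronous iteration for $\xi=T\xi+c$, and put $x^t:=\xi^t_{\mathcal O}$. Then $x^t\to A^{-1}b$ for every schedule and every initial guess. From a zero initial guess, and with any finite number of resets,
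\[
\|x^t-A^{-1}b\|_A\le N^{C_q}q^m\,\|A^{-1}b\|_A\qquad(t\ge t_m).
\]
The storage, and the work per sweep, are at most $C_qN$.
\end{corollary}

\begin{proof}
We have $\|T\|_\infty\le q$ and $\|\xi^*\|_\infty\le\sigma\|b\|_\infty/(1-q)$. Apply Lemma~\ref{lem:async}, and convert the norms using the bounds on the eigenvalues of $A$.
\end{proof}

\subsection{Performance limits}

Linear storage is clearly necessary. The logarithmic number of epochs is necessary too, even without delays.

\begin{theorem}\label{th:lower}
Let Assumption~\ref{ass:pde} hold. Consider a synchronous linear iteration of any size,
\[
\xi^{m+1}=T\xi^m+T_{\rm in}b,\qquad \xi^0=0,\qquad x^m=T_{\rm out}\xi^m .
\]
Suppose that each row of $[\,T\ \ T_{\rm in}]$ and of $T_{\rm out}$ has at most $\Delta\ge2$ nonzero entries. If $\|x^m-A^{-1}b\|_A\le\frac12\|A^{-1}b\|_A$ for all $b$, then
\[
\Delta^{m+1}\ge N^{1/d}/C .
\]
\end{theorem}

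\begin{proof}
We may suppose that $h$ is small. Write $x^m=\widetilde Gb$. Each row of $\widetilde G$ has at most $\Delta^{m+1}$ nonzero entries. By hypothesis, for all vectors $b$ and $b'$,
\begin{equation}\label{eq:half}
|b'^{\mathsf T}(\widetilde G-A^{-1})b|\le\tfrac12\,(b'^{\mathsf T}A^{-1}b')^{1/2}(b\tr A^{-1}b)^{1/2}.
\end{equation}
The embedding $H^1\subset L^{2d/(d-1)}$ and the inverse inequality give $\|v\|_{L^\infty}^2\le Ch^{1-d}a(v,v)$ on $V$. Hence the diagonal entries of $A^{-1}$ are at most $Ch^{1-d}$. By \eqref{eq:half}, all entries of $\widetilde G$ have modulus at most $Ch^{1-d}$.

Now let $b$ be the nodal vector of a fixed nonzero smooth function with compact support in $\Omega$. Then $\|b\|_\infty\le C$, $b\tr b\ge h^{-d}/C$ and $b\tr Ab\le C$. By the Cauchy--Schwarz inequality and \eqref{eq:half},
\[
\frac{h^{-2d}}C\le\frac{(b\tr b)^2}{2\,b\tr Ab}\le\frac12\,b\tr A^{-1}b\le b\tr\widetilde Gb\le CN\Delta^{m+1}h^{1-d}.
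\]
The claim follows because $N$ is comparable to $h^{-d}$.
\end{proof}

\section{Conclusions}\label{sec:concl}

Splitting the identity across scales turns the asynchronous primal Schur method into a scalable solver, with no $\mathsf H$-matrix hypothesis and no restriction on the delays. For the elliptic systems of Assumption~\ref{ass:pde}, including elasticity, the discrete problem has an exact fixed-point formulation of linear size that contracts uniformly in the maximum norm. At any fixed or inverse-polynomial accuracy, its number of epochs has the best order possible for linear iterations of bounded fan-in, synchronous or not.

The analysis has limits. It assumes exact arithmetic, and its constants depend on the coefficient contrast. The set-up includes solves on the whole domain, and these must be exact for the linear-size bounds. The method is therefore mainly of interest when one matrix serves many right-hand sides. We report no numerical experiments, and the dimensions $n_Q$ needed in practice remain to be determined.

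\begin{thebibliography}{99}
\small

\bibitem{Agullo} E.~Agullo et al. Resiliency in numerical algorithm design for extreme scale simulations. arXiv:2010.13342, 2020.

\bibitem{ADG} H.~Avron, A.~Druinsky, and A.~Gupta. Revisiting asynchronous linear solvers: provable convergence rate through randomization. \emph{J. ACM}, 62(6), 2015.

\bibitem{BL} I.~Babu\v{s}ka and R.~Lipton. Optimal local approximation spaces for generalized finite element methods with application to multiscale problems. \emph{Multiscale Model. Simul.}, 9:373--406, 2011.

\bibitem{Baudet} G.~M. Baudet. Asynchronous iterative methods for multiprocessors. \emph{J. ACM}, 25:226--244, 1978.

\bibitem{BH} M.~Bebendorf and W.~Hackbusch. Existence of $\mathcal H$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients. \emph{Numer. Math.}, 95:1--28, 2003.

\bibitem{BT} D.~P. Bertsekas and J.~N. Tsitsiklis. \emph{Parallel and Distributed Computation: Numerical Methods}. Prentice-Hall, 1989.

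\bibitem{Borm} S.~B\"orm. Approximation of solution operators of elliptic partial differential equations by $\mathcal H$- and $\mathcal H^2$-matrices. \emph{Numer. Math.}, 115:165--193, 2010.

\bibitem{CarsonMa} E.~Carson and Y.~Ma. Asynchronous Jacobi and randomized Gauss--Seidel methods in shared and distributed memory: a unified convergence-rate analysis. arXiv:2609.15605, 2026.

\bibitem{CM} D.~Chazan and W.~Miranker. Chaotic relaxation. \emph{Linear Algebra Appl.}, 2:199--222, 1969.

\bibitem{DHS} W.~Dahmen, H.~Harbrecht, and R.~Schneider. Compression techniques for boundary integral equations: asymptotically optimal complexity estimates. \emph{SIAM J. Numer. Anal.}, 43:2251--2271, 2006.

\bibitem{FMP} M.~Faustmann, J.~M. Melenk, and D.~Praetorius. $\mathcal H$-matrix approximability of the inverses of FEM matrices. \emph{Numer. Math.}, 131:615--642, 2015.

\bibitem{FSS} A.~Frommer, H.~Schwandt, and D.~B. Szyld. Asynchronous weighted additive Schwarz methods. \emph{Electron. Trans. Numer. Anal.}, 5:48--61, 1997.

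\bibitem{GM} G.~Gbikpi-Benissan and F.~Magoul\`es. Resilient asynchronous primal Schur method. arXiv:2312.14715, 2023.

\bibitem{GM2} G.~Gbikpi-Benissan and F.~Magoul\`es. Asynchronous multiplicative coarse-space correction. \emph{SIAM J. Sci. Comput.}, 44:C237--C259, 2022.

\bibitem{Glusa} C.~Glusa, E.~G. Boman, E.~Chow, S.~Rajamanickam, and D.~B. Szyld. Scalable asynchronous domain decomposition solvers. \emph{SIAM J. Sci. Comput.}, 42:C384--C409, 2020.

\bibitem{GO} M.~Griebel and P.~Oswald. Stochastic subspace correction methods and fault tolerance. \emph{Math. Comp.}, 89:279--312, 2020.

\bibitem{HKP} H.~J. Hoover, M.~M. Klawe, and N.~J. Pippenger. Bounding fan-out in logical networks. \emph{J. ACM}, 31:13--18, 1984.

\bibitem{KS} R.~Kyng and S.~Sachdeva. Approximate Gaussian elimination for Laplacians: fast, sparse, and simple. In \emph{Proc. 57th IEEE FOCS}, pages 573--582, 2016.

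\bibitem{Ma} C.~Ma. A unified framework for multiscale spectral generalized FEMs and low-rank approximations to multiscale PDEs. arXiv:2311.08761, 2023.

\bibitem{MSV} F.~Magoul\`es, D.~B. Szyld, and C.~Venet. Asynchronous optimized Schwarz methods with and without overlap. \emph{Numer. Math.}, 137:199--227, 2017.

\bibitem{MP} A.~M{\aa}lqvist and D.~Peterseim. Localization of elliptic multiscale problems. \emph{Math. Comp.}, 83:2583--2603, 2014.

\bibitem{SMS} A.~Strehlow, C.~Ma, and R.~Scheichl. Fast-convergent two-level restricted additive Schwarz methods based on optimal local approximation spaces. Preprint, 2024.

\bibitem{WC} J.~Wolfson-Pou and E.~Chow. Asynchronous multigrid methods. In \emph{Proc. IEEE IPDPS}, pages 101--110, 2019.

\end{thebibliography}

\end{document}
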